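# Sparse Closed-Loop Identification Without External Excitation Based on $L_\gamma$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the $L_\gamma$ penalty can replace the probing signal in the closed-loop identification of sparse ARX systems of unknown order. A given linear controller is modified by a fixed stable filter of gain at most $\varepsilon$, and nothing is injected into the loop. The information matrix is then singular for every sufficiently long model. For $0<\gamma<1$, a filter of order $O(q\log(2q)\log(2q/\varepsilon))$ is constructed that serves every stabilized plant with at most $q$ non-zero coefficients, whatever its order. Under this filter, the $L_\gamma$ regularized least squares estimate is strongly consistent and almost surely finds the zero elements after finitely many observations, even with $o(n)$ candidate lags. Conversely, for large $q$ and small $\varepsilon$, consistency requires a filter of order at least $cq\log(1/\varepsilon)$, and at least $cq/\varepsilon$ if $\gamma=1$. Non-convexity thus reduces the dependence of the controller order on $\varepsilon$ exponentially.

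**Key words.** Stochastic system, sparse identification, $L_\gamma$ penalty, closed-loop identifiability, controller order.

**MSC codes.** 93E12, 93E24, 62J07

## 1. Introduction.

Plants with delays, echoes or recycle streams have long difference equations with few non-zero coefficients. Their data must often be collected under feedback. A fixed linear controller imposes an exact linear relation on the input and the output, so that different plants can generate identical data.

Classical identification theory removes this ambiguity by an external signal, by switching between controllers, or by a controller of high order [10]. For a single time-invariant controller, Gevers, Bazanella, Bombois and Mišković [7] gave necessary and sufficient conditions. Without an external signal, the controller order has to grow linearly with the model order.

In statistics, the $L_\gamma$ or bridge estimate was analyzed in [13, 12], and global minimizers of concave penalties in [18]. Compressed sensing shows that sparsity can compensate for a singular design if a null space property holds [8, 4]. The number of measurements that this requires was bounded in [5]. These ideas were applied to linear systems with externally supplied inputs in [16].

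For stochastic feedback systems, Zhao, Yin and Bai [19] proved almost sure set convergence for a weighted $L_1$ penalty. Wang and Zhu [17] obtained it under the Lai–Wei condition [14] by thresholding least squares (LS). Guo, Wang, Zhao and Zhang [9] developed the theory of the $L_\gamma$ penalty with $0<\gamma<1$. All these results require the smallest eigenvalue of the information matrix to diverge. Accordingly, the closed-loop application in [9, Section 5.2] adds a random dither to the control.

**Motivation of this work.** The case made in [9] for the non-convex penalty is that it induces sparsity more efficiently than the LASSO. It is natural to ask whether this efficiency makes the dither unnecessary. Suppose that the dither is replaced by a weak, fixed linear filter of the output. Can one filter of finite order serve sparse plants of all orders? How large must its order be, and does it matter whether $\gamma<1$?

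Let $m_\gamma(q,\varepsilon)$ be the least order of a filter of gain at most $\varepsilon$ that makes the $L_\gamma$ estimate consistent for all stabilized plants with at most $q$ non-zero coefficients. We obtain three results.

- For $0<\gamma<1$ and any nominal controller, a bank of weak resonators gives $m_\gamma(q,\varepsilon)\le Cq\log(2q)\log(2q/\varepsilon)$. Almost sure parameter convergence, almost sure set convergence and asymptotic normality hold although the information matrix is singular at all times.
- For a nominal controller in coprime form, large $q$ and small $\varepsilon$, we have $m_\gamma(q,\varepsilon)\ge cq\log(1/\varepsilon)$. The dependence on $\varepsilon$ is therefore optimal. For $\varepsilon\le1/q$, the two bounds differ by a factor $O(\log q)$.
- Under the same conditions, the LASSO needs $m_1(q,\varepsilon)\ge cq/\varepsilon$, however it is tuned.

Section 2 states the problem. Section 3 constructs the filter and analyzes the estimate, and Section 4 proves the lower bounds. Section 5 treats control performance, Section 6 works out an example, and Section 7 concludes.

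**Notation.** A sequence $x=(x_t)_{t\ge0}$, extended by zero to $t<0$, is identified with the series $x(z)=\sum x_tz^t$. Products are convolutions, and $z$ acts on signals as the backward shift. We write $\|x\|_r$ for the $\ell_r$ norm of the coefficients. The maximum and the mean of $|x(z)|$ on the unit circle are $\|x\|_{H_\infty}$ and $\|x\|_{L^1}$.

For $0<\gamma\le1$, let $[x]_\gamma=\sum_t|x_t|^\gamma$, and let $[x]_{\gamma,q}$ be the sum of the $q$ largest terms. A pair of sequences is treated as one vector. The restriction of $x$ to an index set $T$ is $x_T$, and $x$ is $k$-sparse if it has at most $k$ non-zero entries. We use the inequalities

$$[x+x']_\gamma\le[x]_\gamma+[x']_\gamma,\qquad [xx']_\gamma\le[x]_\gamma[x']_\gamma,\qquad \|x\|_1^\gamma\le[x]_\gamma,$$

and, for $k$-sparse $x$, Hölder's inequality $[x]_\gamma\le k^{1-\gamma/2}\|x\|_2^\gamma$. Positive constants $c,C$ may change from line to line.

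## 2. Problem formulation.

Consider the ARX system

$$y_{k+1}=a(z)y_k+b(z)u_k+w_{k+1},\qquad k\ge0, \tag{2.1}$$

in which all signals vanish for $k\le0$. The unknown parameter $\theta=(a,b)$ is a $q$-sparse pair of real polynomials. No bound on their degrees is given. The input is generated by

$$R(z)u_k=S(z)y_k+\Delta(z)y_k. \tag{2.2}$$

The *nominal controller* $(R,S)$ is a given pair of real polynomials of degree at most $d$, with $R(0)=1$. The *filter* $\Delta=Q/D$ is a real rational function with $D(z)\ne0$ for $|z|\le1$. Its *order* is $m=\max\{\deg Q,\deg D\}$, and its *gain* is $\|\Delta\|_{H_\infty}$.

Put $P=(1-za)R-zb(S+\Delta)$. Solving (2.1)–(2.2) gives $y=(R/P)w$ and $u=((S+\Delta)/P)w$. For a model with $p$ lags, let

$$\varphi_k=[y_k,\dots,y_{k-p+1},u_k,\dots,u_{k-p+1}]^T,\qquad \Phi_n=\sum_{k=1}^n\varphi_k\varphi_k^T,\qquad \xi_n=\sum_{k=1}^n\varphi_kw_{k+1}.$$

Identify $\mathbb R^{2p}$ with the pairs $v=(f,g)$ of polynomials of degree less than $p$. Then

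$$v^T\varphi_k=\frac{\Psi v}{P}(z)\,w_k,\qquad\text{where }\ \Psi v=Rf+(S+\Delta)g. \tag{2.3}$$

As in [9], the estimate $\beta_n$ is a global minimizer over $\mathbb R^{2p}$ of

$$J_n(\beta)=\sum_{k=1}^n(y_{k+1}-\beta^T\varphi_k)^2+\lambda_n[\beta]_\gamma,\qquad \lambda_n>0. \tag{2.4}$$

**Assumptions.**

(A1) $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_k\mathrm E[|w_k|^{2+\delta}\mid\mathcal F_{k-1}]<\infty$ a.s. for some $\delta>0$.

(A2) $n^{-1}\sum_{k\le n}w_k^2\to\sigma^2$ a.s. for a constant $\sigma>0$.

(A3) The loop is stable, that is, $P(z)\neq0$ for $|z|\le1$.

The first two are the noise assumptions of [9, Theorem 5.4].

**Definition 2.1.** Let the noise satisfy (A1)–(A2). A filter is *$(q,\gamma)$-identifying* if, for each $q$-sparse $\theta$ satisfying (A3) and each sufficiently large fixed $p$, there are weights $\lambda_n$, possibly data-dependent, and minimizers $\beta_n$ with $\beta_n\to\theta$ in probability.

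**Problem.** Determine the least order $m_\gamma(q,\varepsilon)$ of a $(q,\gamma)$-identifying filter of gain at most $\varepsilon$. If there is no such filter, set $m_\gamma(q,\varepsilon)=\infty$.

*Remark 2.2.* For every polynomial multiple $x$ of $D$,

$$v(x)=\big(-(S+\Delta)x,\ Rx\big) \tag{2.5}$$

is a pair of polynomials with $\Psi v(x)=0$. Hence the kernel of $\Phi_n$ has dimension at least $p-m-d$ for all $n$. In a long model, nearly half of the parameter directions leave no trace in the data.

## 3. Resonator feedback algorithm and its properties.

Throughout this section, $0<\gamma<1$ and $0<\varepsilon\le1$. Define $\kappa>0$ by $1/\gamma=1+2\kappa$.

### 3.1. Resonator feedback algorithm.

The filter is specified by a prime $N$ and frequencies $\omega_1,\dots,\omega_M$ with the following properties.

(B1) The $2M$ numbers $\pm\omega_j$ are at mutual distance at least $1/(3M^2)$ modulo $2\pi$.

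(B2) $|R(re^{\pm i\omega_j})|\ge(2(d+1)M)^{-d}$ for all $r\ge0$ and all $j$.

(B3) Every $x\in\mathbb R^N$ satisfies $[x]_{\gamma,q}\le\frac18[x]_\gamma+2q\max_j\big|\sum_{t=0}^{N-1}x_te^{i\omega_jt}\big|^\gamma$.

The constants $C_0$ and $C_1$ below are supplied by Lemma 3.3 and Theorem 3.4.

**Algorithm 3.1** $L_\gamma$ regularization with resonator feedback.

**Step 0 (Initialization).** Choose a prime $N$ between $(2q/\varepsilon)^{C_1}$ and twice this number. Choose $M\le C_0q\log(2q)\log N$ frequencies satisfying (B1)–(B3).

**Step 1 (Feedback).** Put $\rho=1-1/(2N)$, $\omega_{M+j}=-\omega_j$ and $\zeta_j=\rho e^{i\omega_j}$. Run the controller (2.2) with

$$\Delta(z)=N^{-1-\kappa}\sum_{j=1}^{2M}\frac1{1-\zeta_jz}. \tag{3.1}$$

**Step 2 (Sparse optimization).** Minimize (2.4) with one of two tunings.

- (a) $p>\max\{\deg a,\deg b\}$ is fixed, and $\lambda_n=n^\alpha$ with $\gamma/2<\alpha<1$.
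- (b) $p=p_n\to\infty$ with $p_n=o(n)$, and $\lambda_n=n/\log n$.

*Remark 3.1.* Tuning (b) uses no information on the order of the plant. The scaling in (3.1) has a simple meaning. Each resonator rings for about $N$ steps with amplitude $N^{-1-\kappa}$. The $L_1$ cost of this response is of order $N^{-\kappa}$, while its $L_\gamma$ cost is of order $N^{\gamma\kappa}$. It is thus negligible for the loop but expensive for a false model to reproduce.

### 3.2. Theoretical properties.

The existence of the frequencies rests on the following restricted isometry theorem of Burstein, Iosevich and Krause.

**Proposition 3.2** ([2]). *There is an absolute constant $C$ with the following property. For $1\le k\le N$, there are $M\le Ck\log(2k)\log(2N)$ distinct residues $n_j$ modulo $N$ such that the $M\times N$ matrix $A=M^{-1/2}(e^{2\pi in_jt/N})_{j,t}$ satisfies*

$$\tfrac23\|x\|_2^2\le\|Ax\|_2^2\le\tfrac43\|x\|_2^2\quad\text{for all $k$-sparse }x\in\mathbb C^N.$$

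When the row count required in [2] exceeds $N/2$, one takes all $N$ rows. The earlier theorem of Haviv and Regev [11] can be used instead, at the cost of one more factor $\log(2q)$ in our upper bounds.

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, for every prime $N\ge256q$, conditions (B1)–(B3) can be met with $M\le C_0q\log(2q)\log N$.*

*Proof.* Apply Proposition 3.2 with $k=256q$. Put $\omega_j=2\pi hn_j/N+\phi$, where $h$ and $\phi$ are independent and uniform on $\{1,\dots,N-1\}$ and $[0,2\pi)$. The matrix $A'=M^{-1/2}(e^{i\omega_jt})$ is obtained from $A$ by permuting the columns and multiplying them by unimodular numbers. It therefore satisfies the same inequalities.

For (B3) we use the block argument of [3, 4]. Split the indices into blocks $T_0,T_1,\dots$ of size $k$, in decreasing order of $|x_t|$. Then

$$\|x_{T_0}\|_2\le\sqrt{3/2}\,\|A'x\|_2+\sqrt2\sum_{l\ge1}\|x_{T_l}\|_2,\qquad \|x_{T_l}\|_2^\gamma\le k^{\gamma/2-1}[x_{T_{l-1}}]_\gamma .$$

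Hence

$$[x]_{\gamma,q}\le q^{1-\gamma/2}\|x_{T_0}\|_2^\gamma\le2q\|A'x\|_2^\gamma+2(q/k)^{1/2}[x]_\gamma,$$

which gives (B3) for all $h$ and $\phi$.

Condition (B1) concerns $M^2$ numbers: $\omega_j-\omega_l$ for $j<l$, and $\omega_j+\omega_l$ for $j\le l$. Modulo $2\pi$, the former are uniform on the non-zero multiples of $2\pi/N$, and the latter are uniform on the circle. Each lies within $\eta$ of zero with probability at most $\eta$. So (B1) fails with probability at most $1/3$.

Finally, write $R(z)=\prod_l(1-\alpha_lz)$ and put $\eta=1/((d+1)M)$. Except with probability at most $1/\pi$, every $\omega_j$ is at distance at least $\eta$ from every $\arg\alpha_l$. Then each factor of $R(re^{-i\omega_j})$ has modulus at least $\sin\eta\ge\eta/2$. Since $R$ is real, (B2) follows. The two failure probabilities add up to less than one. ∎

The next theorem is the main step. It turns (B3), which concerns vectors of length $N$, into a null space property for models of every length.

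**Theorem 3.4.** *There is $C_1$, depending only on $\gamma,R,S$, such that the filter of Algorithm 3.1 has $\|\Delta\|_{H_\infty}\le\|\Delta\|_1\le\varepsilon$ and*

$$[v]_{\gamma,q}\le\tfrac13[v]_\gamma+N\|\Psi v\|_\infty^\gamma \tag{3.2}$$

*for every pair $v$ of real polynomials, of any degrees. Its order is $2M\le Cq\log(2q)\log(2q/\varepsilon)$, where $C$ depends only on $\gamma,R,S$.*

*Proof.* We have $\|\Delta\|_1\le4MN^{-\kappa}$, and $\rho^l\ge1/2$ for $0\le l\le N$. In this proof, $X\lesssim Y$ means $X\le CM^CY$ with $C$ depending only on $\gamma,R,S$.

Let $v=(f,g)$ and $e=\Psi v$. By homogeneity, assume $[v]_\gamma=1$. We may also assume $\|e\|_\infty\le N^{-1/\gamma}=N^{-1-2\kappa}$, since otherwise (3.2) is trivial.

For a sequence $x$, let $x^{(j)}=x/(1-\zeta_jz)$ be the state of the $j$th resonator driven by $x$. For all integers $t$ and $h\ge0$,

$$x^{(j)}_{t+h}-\zeta_j^hx^{(j)}_t=\sum_{l=0}^{h-1}\zeta_j^lx_{t+h-l}. \tag{3.3}$$

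We shall find times, at most $N$ apart, at which all the states driven by $f$ and $g$ are small.

*Step 1: Choice of the times.* Put $W=20M^3$ and $L=W+d$, and suppose $N\ge2L$. Partition $\mathbb Z$ into blocks of length $\lfloor N/2\rfloor$. Each block contains at least $N/(4L)$ disjoint intervals of length $L$. One of them, which we write as $I=[t-d,t+W-1]$, contributes at most $4L/N$ to $[v]_\gamma$. Thus

$$\sum_{l\in I}(|f_l|+|g_l|)\le(4L/N)^{1/\gamma}\lesssim N^{-1-2\kappa}. \tag{3.4}$$

Select one such $t$ in each block and call it a *cut*. Consecutive cuts are at most $N$ apart.

*Step 2: The states of $g$ at a cut $t$.* Since $\Delta g=e-Rf-Sg$, (3.4) gives $|(\Delta g)_{t+h}|\lesssim N^{-1-2\kappa}$ for $0\le h<W$. On the other hand, $\Delta g=N^{-1-\kappa}\sum_jg^{(j)}$. Using (3.3), (3.4) and $\rho^h\ge1/2$, we obtain

$$\Big|\sum_{j=1}^{2M}e^{ih\omega_j}g_t^{(j)}\Big|\lesssim N^{-\kappa},\qquad 0\le h<W.$$

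The Gram matrix of the $2M$ vectors $(e^{ih\omega_j})_{0\le h<W}$ has diagonal entries $20M^3$. By (B1) and the geometric sum formula, its other entries have modulus at most $3\pi M^2$. Its smallest eigenvalue is therefore at least $(20-6\pi)M^3\ge1$. It follows that $|g_t^{(j)}|\lesssim N^{-\kappa}$ for all $j$.

*Step 3: The states of $f$ at a cut $t$.* For $x\in\{f,g\}$ and $0\le l\le d$, (3.3) and (3.4) give

$$|x^{(j)}_{t-l}-\zeta_j^{-l}x^{(j)}_t|\lesssim N^{-1-2\kappa}.$$

Divide $Rf+Sg=e-\Delta g$ by $1-\zeta_jz$ and take the coefficient of $z^t$. This yields

$$\big|R(1/\zeta_j)f^{(j)}_t+S(1/\zeta_j)g^{(j)}_t\big|\lesssim N^{-1-2\kappa}+|e_t^{(j)}|+|(\Delta g)^{(j)}_t|.$$

Here $|e^{(j)}_t|\le2N\|e\|_\infty\le2N^{-2\kappa}$. Also $|(\Delta g)_t^{(j)}|\le\|\Delta\|_1\|g\|_1\le4MN^{-\kappa}$ and $|S(1/\zeta_j)|\le2\|S\|_1$. By Step 2 and (B2), there is a number $\tau\lesssim N^{-\kappa}$, independent of $v$, that bounds all $|f^{(j)}_t|$ and $|g_t^{(j)}|$ at all cuts.

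*Step 4: The pieces between cuts.* Let $t<t'$ be consecutive cuts, $J=(t,t']$ and $x\in\{f,g\}$. By (3.3),

$$\Big|\sum_{l=0}^{t'-t-1}\rho^lx_{t'-l}\,e^{i\omega_jl}\Big|\le2\tau\quad\text{for all }j.$$

Apply (B3) to the vector $(\rho^lx_{t'-l})_{0\le l<t'-t}$, padded with zeros. Since $1/2\le\rho^l\le1$,

$$[x_J]_{\gamma,q}\le\tfrac14[x_J]_\gamma+8q\tau^\gamma.$$

The pieces $f_J$ and $g_J$ partition $v$, and the $q$ largest entries of $v$ lie in at most $q$ of them. Summing over those pieces gives $[v]_{\gamma,q}\le\frac14+8q^2\tau^\gamma$.

It remains to ensure that

$$N\ge256q,\qquad N\ge2L,\qquad 4MN^{-\kappa}\le\varepsilon,\qquad 96q^2\tau^\gamma\le1.$$

Since $M\le Cq^2\log N$ and $\kappa>0$, all four follow from one inequality $C(q\varepsilon^{-1}\log N)^C\le N$, with $C$ depending only on $\gamma,R,S$. This holds for all $N\ge(2q/\varepsilon)^{C_1}$ if $C_1$ is large enough. The order bound follows from $\log N\le(C_1+1)\log(2q/\varepsilon)$. ∎

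To pass from (3.2) to the data, we use two known martingale results.

**Proposition 3.5.** *(i)* ([14]) *Under (A1), let the $\varphi_k$ be $\mathcal F_k$-measurable vectors of fixed dimension with $\lambda_{\min}(\Phi_n)\to\infty$. Then $\|\Phi_n^{-1/2}\xi_n\|_2^2=O(\log\lambda_{\max}(\Phi_n))$ a.s.*

*(ii)* ([6]) *Let a martingale $X_t$ start at zero and have increments bounded by $B$, whose conditional variances sum to at most $V$. Then $\mathrm P(\max_t|X_t|\ge x)\le2\exp\{-x^2/(2V+2Bx)\}$ for $x>0$.*

**Lemma 3.6.** *Assume (A1)–(A3) and $p=p_n=o(n)$. There is $\nu<1$ such that the following hold almost surely, uniformly in $v\in\mathbb R^{2p}$.*

*(i) $\|\xi_n\|_\infty=O(n^\nu)$.*

*(ii) $\big|n^{-1}v^T\Phi_nv-\sigma^2\|\Psi v/P\|_2^2\big|\le o(1)\|v\|_1^2$.*

*(iii) If $p$ is fixed, then $(v^T\xi_n)^2\le O(\log n)\,v^T\Phi_nv$.*

*Proof.* We first show that

$$Z_n:=\max_{l\ge1}\ \max_{t\le n+1}\Big|\sum_{k\le t}w_kw_{k-l}\Big|=O(n^\nu)\quad\text{a.s.} \tag{3.5}$$

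It suffices to argue on the event that the supremum in (A1) is at most a given constant $K$. Replace $w_k$ by zero whenever its conditional moment exceeds $K$. This changes nothing on that event and makes the bound deterministic.

Choose $1/(2+\delta)<\eta<1/2$ and $1/2+\eta<\nu<1$. Put

$$w_k'=w_k1_{\{|w_k|\le k^\eta\}},\qquad \tilde w_k=w_k'-\mathrm E[w_k'\mid\mathcal F_{k-1}].$$

By the Borel–Cantelli lemma, $w_k'=w_k$ for all large $k$. Moreover, $|\mathrm E[w'_k\mid\mathcal F_{k-1}]|\le Kk^{-\eta(1+\delta)}$ and $\eta(1+\delta)>1/2$. Hence $\sum_k(w_k-\tilde w_k)^2<\infty$. By (A2) and the Cauchy–Schwarz inequality, replacing $w$ by $\tilde w$ changes $Z_n$ by $O(\sqrt n)$.

For each $l\le n$, the martingale differences $\tilde w_k\tilde w_{k-l}$, $k\le n+1$, are bounded by $Cn^{2\eta}$. Their conditional variances sum to at most $Cn^{1+2\eta}$. Proposition 3.5(ii) with $x=n^\nu$ gives a probability at most $2\exp(-cn^c)$. Summing over $l$ and $n$ proves (3.5).

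By (A3), $R/P$ and $(S+\Delta)/P$ have summable coefficients. Thus $\|\xi_n\|_\infty\le CZ_n$, which is (i).

For (ii), put $h=\Psi v/P$. Then $\|h\|_1\le C\|v\|_1$ and $\sum_{j>p_n+\sqrt n}|h_j|\le o(1)\|v\|_1$. By (2.3),

$$v^T\Phi_nv=\sum_{j,l}h_jh_l\sum_{k=1}^nw_{k-j}w_{k-l}.$$

The terms with $j\ne l$ contribute at most $Z_n\|h\|_1^2$ in modulus. For $j=l$, the inner sum is $O(n)$ uniformly in $j$, and it is $n(\sigma^2+o(1))$ uniformly in $j\le p_n+\sqrt n$. This proves (ii).

For fixed $p$, all the $\varphi_k$ lie in the orthogonal complement of $\ker\Psi$ in $\mathbb R^{2p}$. On that subspace, $\Phi_n/n$ has a positive definite limit by (ii). Applying Proposition 3.5(i) there gives (iii). ∎

We can now establish parameter convergence and set convergence.

**Theorem 3.7.** *Let $\theta$ be any $q$-sparse parameter, and assume (A1)–(A3). Put $r_n=\sqrt{(\log n)/n}+\lambda_n/n$. Under either tuning of Algorithm 3.1, almost surely,*

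$$\|\beta_n-\theta\|_1=O(r_n),\qquad \operatorname{supp}\beta_n=\operatorname{supp}\theta\quad\text{for all large }n.$$

*In particular, $m_\gamma(q,\varepsilon)\le Cq\log(2q)\log(2q/\varepsilon)$, with $C$ depending only on $\gamma,R,S$.*

*Proof.* Fix a sample path on which (A2) and Lemma 3.6 hold, and let $n$ be large. Constants in this proof may depend on the path, the plant and the filter.

By Lemma 3.6(ii), the entries of $\Phi_n$ are uniformly $O(n)$. Combine the same estimate with (3.2), using $\|\Psi v\|_\infty\le\|P\|_1\|\Psi v/P\|_2$ and $\|v\|_1^\gamma\le[v]_\gamma$. This gives

$$[v]_{\gamma,q}\le\tfrac25[v]_\gamma+C(v^T\Phi_nv/n)^{\gamma/2}\quad\text{for all }v\in\mathbb R^{2p}. \tag{3.6}$$

From now on, $v=\beta_n-\theta$, $V=v^T\Phi_nv$ and $T=\operatorname{supp}\theta$.

*Step 1: The noise term.* Under both tunings,

$$nr_n^{2-\gamma}=o(\lambda_n),\qquad\|\xi_n\|_\infty\le Cnr_n,\qquad 2v^T\xi_n\le V/2+Cnr_n^2. \tag{3.7}$$

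The first relation follows from the choice of $\lambda_n$. Under (a), the other two follow from Lemma 3.6(iii). Under (b), the inequality $\lambda_n[\beta_n]_\gamma\le J_n(\theta)=O(n)$ gives $\|v\|_1=O(\log^{1/\gamma}n)$. They then follow from Lemma 3.6(i), since $r_n\ge1/\log n$.

Consequently, $J_n(\beta_n)\le J_n(\theta)$ implies

$$V/2+\lambda_n\big([\theta+v]_\gamma-[\theta]_\gamma\big)\le Cnr_n^2. \tag{3.8}$$

*Step 2: Consistency.* From (3.8), $V\le2\lambda_n[\theta]_\gamma+Cnr_n^2=o(n)$. Thus (3.6) gives

$$[\theta+v]_\gamma-[\theta]_\gamma\ge[v]_\gamma-2[v_T]_\gamma\ge\tfrac15[v]_\gamma-o(1).$$

Since $nr_n^2=o(\lambda_n)$, (3.8) now shows that $[v]_\gamma\to0$.

*Step 3: The rate.* The function $|\cdot|^\gamma$ is Lipschitz near each non-zero element of $\theta$. Therefore

$$[\theta+v]_\gamma-[\theta]_\gamma\ge\|v_{T^c}\|_1^\gamma-C\|v_T\|_1.$$

Applying (3.6) to the $q$-sparse vector $v_T=v-v_{T^c}$ gives

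$$\|v_T\|_1\le C(v_T^T\Phi_nv_T/n)^{1/2}\le C\big(\sqrt{V/n}+\|v_{T^c}\|_1\big). \tag{3.9}$$

Insert these two bounds in (3.8). We have $C\lambda_n\sqrt{V/n}\le V/4+C^2nr_n^2$. By Step 2 and $\gamma<1$, we also have $C\|v_{T^c}\|_1\le\frac12\|v_{T^c}\|_1^\gamma$. Hence

$$V/4+\tfrac12\lambda_n\|v_{T^c}\|_1^\gamma\le Cnr_n^2.$$

Together with (3.7) and (3.9), this gives $\|v\|_1=O(r_n)$.

*Step 4: The zero set.* By Step 2, $T\subset\operatorname{supp}\beta_n$. Suppose that $\beta_n(j)\ne0$ for some $j\notin T$. The derivative of $J_n$ in that coordinate vanishes, so

$$\gamma\lambda_n|v(j)|^{\gamma-1}=2|(\xi_n-\Phi_nv)(j)|\le Cnr_n.$$

Since $|v(j)|\le Cr_n$, we get $\lambda_n\le Cnr_n^{2-\gamma}$. This contradicts (3.7). ∎

The non-zero elements are estimated as accurately as by LS with the support known.

**Theorem 3.8.** *In Theorem 3.7, use tuning (a) with $\gamma/2<\alpha<1/2$, and suppose that $\mathrm E[w_{k+1}^2\mid\mathcal F_k]\to\sigma^2$ a.s. Let $T=\operatorname{supp}\theta$. Then $\Gamma=\lim n^{-1}(\Phi_n)_{TT}$ is positive definite, and*

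$$\sqrt n\,(\beta_n-\theta)_T\xrightarrow{\ d\ }\mathcal N(0,\sigma^2\Gamma^{-1}).$$

*Proof.* The limit $\Gamma$ exists and is deterministic by Lemma 3.6(ii). It is positive definite by (3.6). For large $n$, Theorem 3.7 and the first-order conditions on $T$ give

$$(\Phi_n)_{TT}(\beta_n-\theta)_T=(\xi_n)_T+O(\lambda_n),\qquad\lambda_n=o(\sqrt n).$$

The conditional covariances of the terms of $n^{-1/2}(\xi_n)_T$ sum to $\sigma^2\Gamma+o(1)$. Convergence of $\Phi_n/n$ implies $\max_{k\le n}\|\varphi_k\|_2^2=o(n)$, and hence $\sum_{k\le n}\|\varphi_k\|_2^{2+\delta}=o(n^{1+\delta/2})$. With (A1), this is the conditional Lyapunov condition. The martingale central limit theorem finishes the proof. ∎

### 3.3. Comparison of Algorithm 3.1 with related methods.

**Comparison with closed-loop LS identification.** By Remark 2.2, a nonsingular information matrix requires $m\ge p-d$, in agreement with [7, 10]. No filter of finite order therefore serves LS for all model orders. The order of (3.1) depends neither on $p$ nor on the degrees of $a$ and $b$.

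**Comparison with sparse identification under excitation.** The excitation conditions of [9, 17, 19] all fail once $p>2M+d$. The two-step methods in these papers start from an LS estimate that is then not determined by the data. Theorem 5.4 of [9] gives set convergence in probability, for fixed $p$, with a dither. Theorem 3.7 gives it almost surely, for $p_n=o(n)$, without one. The settings differ in that the regulator of [9] is adaptive, whereas (2.2) is fixed.

**Comparison with compressed sensing.** Deriving recovery from a condition such as (3.6) is a familiar strategy [8, 18]. What is new here is the design that satisfies the condition. For a sensing matrix, the necessary number of rows grows with the length of the vector [5]. Theorem 3.4 covers all lengths with $2M$ resonators, because their states are nearly zero at the cuts and the same frequencies test each piece anew.

## 4. Lower bounds on the filter order.

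In this section, $0<\gamma\le1$, the polynomials $R$ and $S$ are coprime, and $\Delta$ is an arbitrary filter of order $m$ and gain at most $\varepsilon$.

### 4.1. An obstruction to consistency.

Since $R$ and $zS$ are coprime and $R(0)=1$, there is a plant $\theta^*=(a^*,b^*)$ with $(1-za^*)R-zb^*S=1$. Let $q^*$ be its number of non-zero coefficients. We assume $\varepsilon\|b^*\|_1\le1/2$. Then $\theta^*$ satisfies (A3), with $P=1-zb^*\Delta$.

The next lemma adapts the necessity of the null space property [8] to the closed loop.

**Lemma 4.1.** *Suppose that a pair $v$ of polynomials and a set $T$ with $|T|\le q-q^*$ satisfy $\Psi v=0$ and $[v_T]_\gamma>[v_{T^c}]_\gamma$. Then there are a $q$-sparse $\theta$ satisfying (A3) and a number $\eta>0$ such that*

$$\|\beta_n-\theta\|_\infty\ge\eta$$

*for all large $p$, all $n$, all $\lambda_n>0$ and all noise sequences. In particular, $\Delta$ is not $(q,\gamma)$-identifying.*

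*Proof.* Multiply $v$ by a power of $z$, shifting $T$ accordingly, so that its support is disjoint from that of $\theta^*$. Then scale $v$ down until $\theta=\theta^*+v_T$ satisfies (A3), which is an open condition.

The function $\beta\mapsto[\beta-v]_\gamma-[\beta]_\gamma$ depends continuously on the finitely many coordinates in $\operatorname{supp}v$. At $\theta$ it equals $[v_{T^c}]_\gamma-[v_T]_\gamma<0$. So there is $\eta>0$ such that it is negative whenever $\|\beta-\theta\|_\infty<\eta$. By (2.3), $\beta$ and $\beta-v$ have the same residuals. Hence no such $\beta$ minimizes $J_n$. ∎

### 4.2. The non-convex penalty.

We adapt the volume argument of Foucart, Pajor, Rauhut and Ullrich [5], adding an $\ell_2$ term through which the gain constraint acts.

**Proposition 4.2** ([5, Lemma 2.3]). *For $k<K$, a set of $K$ elements has a family of at least $(K/(4k))^{k/2}$ subsets of size $k$, any two of which share fewer than $k/2$ elements.*

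**Theorem 4.3.** *There are $c,q_0,\varepsilon_0>0$, depending only on $\gamma,R,S$, such that*

$$m_\gamma(q,\varepsilon)\ge cq\log(1/\varepsilon)\qquad\text{for }q\ge q_0,\ \varepsilon\le\varepsilon_0.$$

*Proof.* Let $\Delta=Q/D$ be $(q,\gamma)$-identifying. Put

$$k=\Big\lfloor\frac{q-q^*}{4(d+1)}\Big\rfloor,\qquad L=\lfloor\varepsilon^{-\gamma}\rfloor,\qquad N=(d+1)Lk.$$

Choose $q_0$ and $\varepsilon_0$ so that $k\ge cq$ and $L\ge5$. If $m\ge N$, the bound holds, so assume $m<N$.

Apply Proposition 4.2 to the $Lk$ multiples of $d+1$ in $[0,N)$. This gives a family $\mathcal U$ with $|\mathcal U|\ge(L/4)^{k/2}$. On the real polynomials of degree less than $N$, define

$$G(x)=[x]_\gamma+k^{1-\gamma/2}\|x\|_2^\gamma.$$

This function is subadditive and homogeneous of degree $\gamma$. For $I\in\mathcal U$, the polynomial $1_I=\sum_{t\in I}z^t$ has $G(1_I)=2k$.

Let $\pi x$ be the remainder of $x$ modulo $D$. The range of $\pi$ has dimension at most $m$, and $\mathcal B=\pi\{G\le k/10\}$ is a compact neighborhood of zero in it. All the sets $\pi1_I+\mathcal B$ lie in $21^{1/\gamma}\mathcal B$. If they are disjoint, comparing volumes gives $(L/4)^{k/2}\le21^{m/\gamma}$, which proves the theorem for small $\varepsilon_0$.

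Suppose instead that two of them meet. Then some multiple $x$ of $D$, of degree less than $N$, has the form

$$x=x^0+x^1,\qquad x^0=1_I-1_J,\quad I\ne J,\qquad G(x^1)\le k/5.$$

In particular $G(x)\le5k$, so $\|x\|_2^\gamma\le5k^{\gamma/2}$. The polynomial $\Delta x$ has at most $2N$ coefficients, and $\|\Delta x\|_2\le\varepsilon\|x\|_2$. Thus, for small $\varepsilon_0$,

$$[\Delta x]_\gamma\le5(2N)^{1-\gamma/2}\varepsilon^\gamma k^{\gamma/2}\le10(d+1)\varepsilon^{\gamma^2/2}k\le k/5.$$

Let $B=[R]_\gamma+[S]_\gamma\ge1$ and $v^0=(-Sx^0,Rx^0)$. The polynomial $x^0$ has more than $k$ and at most $2k$ non-zero coefficients. They equal $\pm1$ and are at least $d+1$ apart. Hence $[v^0]_\gamma>Bk$, and the support $T$ of $v^0$ has at most $4k(d+1)\le q-q^*$ elements.

The pair $v=v(x)$ of (2.5) satisfies $[v-v^0]_\gamma\le B[x^1]_\gamma+[\Delta x]_\gamma\le2Bk/5$. Therefore

$$[v_T]_\gamma-[v_{T^c}]_\gamma\ge[v^0]_\gamma-[v-v^0]_\gamma>0,$$

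which contradicts Lemma 4.1. ∎

### 4.3. Comparison with the LASSO.

For $\gamma=1$, long ringing does not help. Boyd and Doyle [1] showed, using Hankel singular values, that the $\ell_1$ norm of a filter is at most a constant times its order times its gain. To obtain a further factor $q$, we use Peller's theorem on trace class Hankel operators.

Let $\psi_0=1_{\{0,1\}}$. For $j\ge1$, let $\psi_j$ equal $1$ at $2^j$, vanish outside $(2^{j-1},2^{j+1})$, and be linear on $[2^{j-1},2^j]$ and $[2^j,2^{j+1}]$. Put $\Delta_{[j]}=\sum_t\psi_j(t)\Delta_tz^t$, so that $\Delta=\sum_j\Delta_{[j]}$.

**Proposition 4.4** ([15, Chapter 6, Theorem 1.1]). *The sum $\sum_{j\ge0}2^j\|\Delta_{[j]}\|_{L^1}$ is at most an absolute constant times the trace norm of the Hankel matrix $(\Delta_{t+l})_{t,l\ge0}$.*

**Theorem 4.5.** *There are $c,q_0,\varepsilon_0>0$, depending only on $R,S$, such that*

$$m_1(q,\varepsilon)\ge cq/\varepsilon\qquad\text{for }q\ge q_0,\ \varepsilon\le\varepsilon_0.$$

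*Proof.* Let $\Delta=Q/D$ be $(q,1)$-identifying. Its Hankel matrix has rank at most $m+1$ and operator norm at most $\varepsilon$. Hence

$$\sum_j2^j\|\Delta_{[j]}\|_{L^1}\le C(m+1)\varepsilon. \tag{4.1}$$

Put $k=\lfloor(q-q^*-2d)/4\rfloor$, so that $k\ge cq$ for $q\ge q_0$. Let $F=k^{-1}(1+z+\dots+z^{k-1})^2$. Its coefficients are non-negative with sum $k$, and $\|F\|_{L^1}=1$. Define a random polynomial $x$ by $x_t=F_t\cos(\omega t+\phi)$, where $\omega$ and $\phi$ are independent and uniform on $[0,2\pi)$.

Averaging first over $\phi$ and using $R(0)=1$, we find

$$\mathrm E|(Rx)_t|=\frac2\pi\,\mathrm E\Big|\sum_lR_lF_{t-l}e^{-i\omega l}\Big|\ge\frac2\pi F_t.$$

Thus $\mathrm E\|Rx\|_1\ge2k/\pi$.

For a real polynomial $H$, each coefficient of $Hx$ is bounded in modulus by $\|H(z)F(e^{i\omega}z)\|_{L^1}$. The mean of this bound over $\omega$ is $\|H\|_{L^1}$. Therefore

$$\mathrm E\|Hx\|_1\le(\deg H+2k)\|H\|_{L^1}.$$

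Apply this to each $\Delta_{[j]}$ with $2^j>k$, and to $H=\sum_{2^j\le k}\Delta_{[j]}$. The latter has degree less than $2k$ and satisfies $\|H\|_{L^1}\le\|H\|_2\le\|\Delta\|_2\le\varepsilon$. With (4.1), we get

$$\mathrm E\|\Delta x\|_1\le4k\varepsilon+4C(m+1)\varepsilon. \tag{4.2}$$

Suppose that the right side is less than $2k/\pi$. Then some realization $x$ has $\|\Delta x\|_1<\|Rx\|_1$. Let $T$ consist of the first $2k+d$ positions of both components, so that $|T|\le q-q^*$. The pair of summable sequences $v=v(x)$ given by formula (2.5) satisfies

$$\|v_T\|_1\ge\|Rx\|_1>\|\Delta x\|_1\ge\|v_{T^c}\|_1.$$

Now replace $x$ by $D$ times a long Taylor polynomial of $x/D$. This changes $x$, and hence $v$, arbitrarily little in $\ell_1$, and it makes $v$ a pair of polynomials with $\Psi v=0$. The inequality $\|v_T\|_1>\|v_{T^c}\|_1$ persists, which contradicts Lemma 4.1.

So the right side of (4.2) is at least $2k/\pi$. For small $\varepsilon_0$, this gives $m\ge cq/\varepsilon$. ∎

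*Remark 4.6.* For each fixed $q\ge q_0$ and $0<\gamma<1$, Theorems 3.7, 4.3 and 4.5 give

$$m_\gamma(q,\varepsilon)=\Theta(\log(1/\varepsilon)),\qquad m_1(q,\varepsilon)=\Omega(1/\varepsilon)\qquad(\varepsilon\to0).$$

Below these orders, Lemma 4.1 keeps the estimate at a fixed distance from some plant on every sample path. The lower bounds concern the estimates (2.4) and make no claim about other estimators.

## 5. Application to linear feedback control systems.

The filter can be added to a loop that is already in operation, with little effect on its performance.

**Theorem 5.1.** *Let a $q$-sparse plant be stabilized by the nominal controller, so that $P_0=(1-za)R-zbS$ has no zero in $|z|\le1$. Put $\mu=\|b/P_0\|_{H_\infty}$. Assume (A1), (A2), $0<\gamma<1$ and $\varepsilon\mu<1$. Then the loop of Algorithm 3.1 is stable, and the conclusions of Theorem 3.7 hold. Almost surely, $\lim n^{-1}\sum_{k\le n}y_k^2$ lies between $(1+\varepsilon\mu)^{-2}$ and $(1-\varepsilon\mu)^{-2}$ times its nominal value.*

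*Proof.* Since $P=P_0-zb\Delta$, we have $|P/P_0-1|\le\varepsilon\mu<1$ on the closed unit disc. This gives (A3). By Lemma 3.6(ii) with $v=(1,0)$, the two output powers are $\sigma^2\|R/P\|_2^2$ and $\sigma^2\|R/P_0\|_2^2$. Parseval's identity gives the bounds on their ratio. ∎

*Remark 5.2.* For a minimum phase plant, the law that a self-tuning regulator with zero reference seeks is the minimum variance law $R=b/b_0$, $S=-a/b_0$, where $b_0=b(0)$. With $\Delta=0$ it gives $\Psi\theta=0$, so the true model fits the data no better than the zero model.

With the filter (3.1), the output is $y=w/(1-b_0z\Delta)$. If $|b_0|\varepsilon\le1/2$, its power is

$$\sigma^2\Big(1+\Big\|\frac{b_0z\Delta}{1-b_0z\Delta}\Big\|_2^2\Big)\le\sigma^2(1+4b_0^2\varepsilon^2).$$

For a given plant, exact selection at a relative excess variance $\eta$ therefore needs only $O(\log(1/\eta))$ additional controller states.

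## 6. Example.

The role of non-convexity is already visible with one pole. Let $R=1$, $S=0$ and

$$\Delta=\frac{c}{1-\rho z},\qquad c=\varepsilon(1-\rho),\qquad 0<\varepsilon,\rho<1.$$

The gain is $\varepsilon$. The kernel of $\Psi$ consists of the pairs $v=(f,g)=(-cH,(1-\rho z)H)$ with $H$ a polynomial. We claim that every non-zero such pair satisfies $[v]_{\gamma,1}<\frac12[v]_\gamma$ if and only if

$$\rho^\gamma+c^\gamma>1. \tag{6.1}$$

By [8], this says that each 1-sparse plant has a strictly smaller penalty than every other plant with the same closed-loop behavior.

Necessity follows by taking $H=1$. For sufficiency, put $h_t=|H_t|^\gamma$, so that $|g_t|^\gamma\ge|h_t-\rho^\gamma h_{t-1}|$. For each $l$, summation gives $\sum_{t<l}|g_t|^\gamma\ge h_{l-1}$ and

$$\sum_{t>l}|g_t|^\gamma+[f]_\gamma\ge h_l+(\rho^\gamma+c^\gamma-1)\sum_{t\ge l}h_t+c^\gamma\sum_{t<l}h_t>h_l.$$

Since $|g_l|^\gamma\le h_l+h_{l-1}$, no entry of $g$ carries half of $[v]_\gamma$. The same is true of $f$, because $|f_l|^\gamma=c^\gamma h_l\le c^\gamma[g]_\gamma<[g]_\gamma$.

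For $\gamma=1$, (6.1) would require $\varepsilon>1$. For $\gamma=1/2$, it reads $\varepsilon>(1-\sqrt\rho)/(1+\sqrt\rho)$, so any gain suffices when $\rho$ is close enough to one.

For instance, under the controller $u_k=0.9u_{k-1}+0.01y_k$, of gain $0.1$, the plants

$$y_{k+1}=u_k+w_{k+1}\qquad\text{and}\qquad y_{k+1}=0.01y_k+0.9u_{k-1}+w_{k+1}$$

generate the same data. The first has penalty $1$ for every $\gamma$. The second has $L_1$ penalty $0.91$ and $L_{1/2}$ penalty $0.1+\sqrt{0.9}\approx1.049$. The LASSO prefers the second plant, and the $L_{1/2}$ penalty prefers the sparser first one.

## 7. Conclusion.

For $0<\gamma<1$, the $L_\gamma$ estimate needs no external excitation to identify a sparse plant in closed loop. One fixed filter of arbitrarily small gain serves all stabilized $q$-sparse plants, of all orders. The necessary filter order grows logarithmically in the reciprocal of the gain, and at least linearly if the penalty is $L_1$.

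Several questions remain open. For $\varepsilon\le1/q$, the bounds on $m_\gamma$ still differ by a factor $\log q$, and we have not shown that the lower bound on $m_1$ is attained. The convergence results are asymptotic and, as in [9], concern the global minimizer. Weak, lightly damped resonators should be expected to require long records, so the trade-off between filter order, gain and sample size deserves study.
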